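# The Minimax Regret of Decentralized Multi-Agent Reinforcement Learning on Every Communication Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn the same episodic Markov decision process can reduce their regret by passing messages over a network. We determine by how much. For every graph, every agent and every number of episodes, we give the minimax regret up to logarithmic factors. One algorithm attains it for all agents at once, so the result also gives the minimax group regret. The answer depends on neighborhood sizes at two radii, which differ by a factor of the horizon. The larger neighborhood limits how accurately an agent can estimate values. The smaller one limits how quickly the network can discover where to explore. There is no burn-in condition, and the bound involves neither the diameter nor the clique covering number.

## I. Introduction and Related Work

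In cooperative multi-agent reinforcement learning (MARL), agents divide the cost of exploration by sharing experience. Without a central server, that experience travels one edge at a time. A distant agent can still supply useful samples, but it answers too slowly to take part in a long sequence of adaptive experiments. A sharp regret bound has to account for both facts.

Consider $M$ agents on a graph $G$. Each plays $K$ episodes of length $H$ in a Markov decision process (MDP) with $S$ states and $A$ actions, and $T=HK$. Lidard, Madhushani and Leonard [1] analyze $Q$-learning with samples forwarded for $\gamma$ hops. With its graph dependence made explicit, their group regret bound is
$$\tilde O\Big(\sqrt{\bar\chi(G_\gamma)MH^4SAT}\Big),$$
where $\bar\chi(G_\gamma)$ is the clique covering number of the $\gamma$-th power of $G$. Their proof also carries a term $H^2SA$ per agent. We ask for the best regret that any algorithm can achieve on a given graph.

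For one agent, Zhang et al. [2] attain the minimax rate $\min\{HK,\sqrt{H^3SAK}\}$ up to logarithms for all $K$, and Zamir et al. [3] remove the logarithms for large $K$. On the complete graph, Lancewicki et al. [4] obtain per-agent regret $\tilde O(\sqrt{H^3SAK/M})$ plus terms polynomial in $S,A,H$. They leave general graphs open. Federated algorithms reach the same leading term through a server [5], [6], and in [6] it dominates once $T\gtrsim MSAH^{10}$. About $H$ rounds of adaptivity are known to be necessary and sufficient for efficient learning, at the price of large polynomial terms [7], [8]. Individual regret on general graphs has been studied for bandits [9], [10], where there is no horizon to traverse.

To state our result, let $\mathcal B_m(r)$ be the set of agents within distance $r$ of $m$, and put
$$\mu_m(k)=|\mathcal B_m(kH)|,\qquad \nu_m(k)=\max_{m'\in\mathcal B_m(kH)}|\mathcal B_{m'}(k)|.$$
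Thus $\mu_m(k)$ counts the agents that $m$ can hear from within $k$ episodes. The number $\nu_m(k)$ is the size of the largest ball within that reach whose members can confer about $H$ times in the same period. Define
$$\varepsilon_m(k)=\min\left\{H,\ \frac{H^2}{k}+\frac{H^2SA}{k\,\nu_m(k)}+\sqrt{\frac{H^3SA}{k\,\mu_m(k)}}\right\},\qquad \Psi_m(K)=\sum_{k=1}^K\varepsilon_m(k).\tag{1}$$

We make three contributions.

1. One algorithm gives every agent $m$ regret $\tilde O(\Psi_m(K))$ on every graph (Theorem 1).
2. No algorithm does better by more than logarithmic factors, for any agent on any graph (Theorem 2). The minimax group regret is therefore $\tilde\Theta(\sum_m\Psi_m(K))$.
3. With exactly the messages allowed in [1], the group regret is $\tilde O(\sqrt{\bar\chi(G_\gamma)MH^2SAT}+MH^2)$ (Corollary 1). This saves a factor $H$ in the leading term and a factor $SA$ in the additive term.

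Unlike the algorithm of [1], ours stores samples. As in [2], initial states are drawn from a fixed distribution. Remark 4 shows that some such assumption is necessary.

Several ingredients come from earlier work. Feeding a sequential learner from queues of stored samples follows [11], [12]. Testing an estimate against a holdout that reveals only its first failure comes from adaptive data analysis [13], [14]. Our count of these failures adapts the union bound over profiles in [2]. Exploration followed by pessimistic value iteration is used in [15], and grouping agents around centers is used in [9]. The main new step is to assign adaptivity and estimation to neighborhoods of different radii while keeping the regret of both small. A matching argument about causal chains shows that both radii are needed.

## II. Mathematical Preliminaries

The agents act synchronously in independent copies of one unknown MDP. Transitions may depend on the step, and rewards are deterministic and lie in $[0,1]$. The graph $G$ is known and need not be connected. After each step, an agent may send any message to its neighbors. Information therefore travels $H$ hops per episode.

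**Assumption 1** (Initial states). All initial states are independent draws from an unknown distribution $\rho$.

A *node* is $s=(h,x)$, where $h$ is a step and $x$ a state. A *pair* is $z=(s,a)$ with $h\le H$, so there are $Z=SAH$ pairs. Pair $z$ has reward $r(z)$ and next-node distribution $P_z$. All functions on nodes vanish at step $H+1$. We write $P_zv$ and $\sigma_z^2(v)$ for the mean and variance of $v$ under $P_z$, and $\rho v$ for its mean at step 1. Fix a deterministic optimal policy $\pi^*$ with value $V^*$, and let $z^*=z^*(s)=(s,\pi^*(s))$.

If agent $m$ starts episode $k$ at $s_{m,1}^k$ and uses policy $\pi_{m,k}$, then
$$\mathrm{Regret}_m(K)=\sum_{k=1}^K(V^*-V^{\pi_{m,k}})(s^k_{m,1}),\qquad \mathrm{Regret}_G(K)=\sum_{m=1}^M\mathrm{Regret}_m(K).$$
Policies may use memory within an episode. Our lower bound also allows shared randomness and reactions to messages during an episode. There, expected regret means $K\rho V^*$ minus the agent's expected total reward.

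For a failure probability $p\in(0,1)$, set
$$\iota=\lceil c_0\ln(2SAHMK/p)\rceil,\qquad L=20\iota^2,\qquad B=2\iota H,\qquad F=32H.$$
The absolute constant $c_0$ is large enough that every run length $N\le L^2MKH$ used below satisfies $1+\log_2N\le\iota$ and $4NZ+1\le e^\iota$. The notation $\lesssim$ hides absolute constants. In the lemmas, *with high probability* means with probability $1-O(Ze^{-\iota})$.

## III. MARL with Two-Scale Communication

### A. Algorithm

A small, compact group of agents first finds a list of low-regret policies that explores well. A larger group then plays this list and uses the data to improve a table of action values. The two stages alternate.

**Definition 1** (Safe table). For a function $q$ on pairs, let $v_q(s)=\max_aq(s,a)$ and let $\pi_q$ be the greedy policy. The *cost* of $z=(s,a)$ is $c_q(z)=v_q(s)-q(z)$. The table $q$ is *safe* if $0\le q(z)\le r(z)+P_zv_q$ for all $z$.

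The zero table is safe. Backward induction gives $v_q\le V^{\pi_q}\le V^*$ for every safe table.

**Definition 2** (Accuracy and agreement). Let $v$ take values in $[0,F]$, and let $X$ be a sample of size $n\ge2$ for pair $z$. Write $\hat P_Xv$ for the sample mean of $v$ and $\hat\sigma_X^2(v)$ for its unbiased sample variance. Put
$$w=\sigma_z(v)\sqrt{L/n}+3FL/n,\qquad \hat w_X(v)=\hat\sigma_X(v)\sqrt{L/n}+3FL/n.$$
The sample $X$ is *accurate* for $v$ if $|\hat P_Xv-P_zv|\le w$ and $|\hat w_X(v)-w|\le w/2$. Samples $X,Y$ of equal size *agree* on $v$ if
$$|\hat P_Xv-\hat P_Yv|\le4\hat w_Y(v)\quad\text{and}\quad \tfrac13\le \hat w_X(v)/\hat w_Y(v)\le3.$$

We first describe the planner as if it could sample from $\rho$ and from each $P_z$. For every pair it keeps a request count $R(z)$ and a size $n(z)$, both initially zero. When $n(z)>0$, it holds a training sample $X(z)$ and a check sample $Y(z)$ of that size. It also has a buffer consisting of two lists, initially empty. All ties are broken by a fixed rule.

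**Algorithm 1** (Planner). The input is a safe table $q$ and a batch size $b$. Run $N=bB$ rounds, divided into $B$ batches. Round $i$ has four steps.

1. *Block.* Pair $z$ is blocked if $R(z)\ge\max\{L,2R^\circ(z)\}$, where $R^\circ(z)$ is its count at the start of the current batch.

2. *Plan.* Go backward through the steps. If $n(z)>0$ and $X(z),Y(z)$ fail to agree on $W^0$ or on $W^1$, *reset* $z$: put $n(z)=0$, discard its samples, and open a new buffer. Then, for $j\in\{0,1\}$, compute
$$Q^j(z)=\begin{cases}0&\text{if $z$ is blocked},\\ F&\text{if $z$ is unblocked and }n(z)=0,\\ \min\{F,\ \hat P_{X(z)}W^j+48\hat w_{X(z)}(W^j)\}&\text{otherwise},\end{cases}$$
$$W^0(s)=\max_aQ^0(s,a),\qquad W^1(s)=\max\Big\{W^0(s)-H,\ \max_a[Q^1(s,a)-c_q(s,a)]\Big\}.$$

3. *Output a policy $\pi_i$.* It starts in mode 1, where it plays a maximizer of $Q^1-c_q$ and pays $c_q$. If the term $W^0(s)-H$ attains $W^1(s)$, it instead pays $H$ and switches to mode 0 before acting. In mode 0 it maximizes $Q^0$ and pays nothing. Let $\tau$ be the first step whose pair is blocked or has $n(z)=0$, with $\tau=H+1$ if there is none. After step $\tau$, the policy follows $\pi_q$.

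4. *Simulate.* Draw an initial node and follow $\pi_i$ through step $\min\{\tau,H\}$. Each unblocked pair played is *requested*, which increases $R(z)$ by one. If now $R(z)>L$, draw three samples from $P_z$. The first is the next node of the simulation, and the other two enter the two buffer lists. When the lists reach length $\max\{2,2n(z)\}$, *promote* them to $X(z),Y(z)$, set $n(z)$ to that length, and open a new buffer.

The payments are only an accounting device. A pair with $R(z)\le L$ has $n(z)=0$, so the simulation ends there and needs no sample. Both $W^j$ take values in $[0,F]$, because every node has an action of cost zero.

The next procedure replaces the sampler by real episodes. It uses a *leader*, a *hub* of $\nu$ agents within distance $k$ of the leader, and a *territory* of $\mu$ agents within distance $2kH$ of the leader. The scale $k$ is a multiple of $H$.

**Algorithm 2** (Campaign at scale $k$). Put $\phi=\min\{k\nu/Z,\sqrt{k\mu/Z}\}$ and $q=0$. For each $\kappa=1,2,4,\dots$ with $\kappa\le\phi$, run the following *phase*, with $N=\kappa L^2Z$ and $b=N/B$.

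1. Each hub agent reports its next $\lceil N/\nu\rceil$ initial states. These serve as the planner's draws from $\rho$.

2. The leader runs Algorithm 1. After each batch, it sends the $b$ policies to the hub. Each hub agent plays $\lceil24b/\nu\rceil$ episodes, drawing one of these policies uniformly for each, and returns its transitions. These are stored in order of episode and agent. The planner always takes the earliest unused transition from $z$ collected in this phase.

3. The leader sends all $N$ policies to the territory. Each agent there plays $\lceil8\kappa N/\mu\rceil$ episodes with uniformly drawn policies and returns its transitions.

4. For each pair with final count $R(z)>L$, let $X$ be the first $\kappa R(z)$ transitions from $z$ in step 3. Going backward, set
$$q^+(z)=\max\{0,\ r(z)+\hat P_Xv_{q^+}-2\hat w_X(v_{q^+})\}.$$
Set $q^+(z)=0$ for the other pairs, and replace $q$ by $q^+$.

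The campaign outputs its last table. It stops early if a required sample is missing.

Since $\kappa\le\phi$, we have $N/\nu\le L^2k$ and $\kappa N/\mu\le L^2k$. The exchanges with the hub take $O(Bk/H)=O(\iota k)$ episodes in total, and the exchange with the territory takes $O(k)$. There are at most $\iota$ phases, so a campaign takes $O(\iota^5k)$ episodes.

It remains to place the campaigns. At scale $k$, put
$$\phi_m=\min\Big\{k\nu_m(k)/Z,\ \sqrt{k\mu_m(k)/Z}\Big\}.$$
Call $o$ a *peak* if $\phi_m\le2\phi_o$ for all $m\in\mathcal B_o(4kH)$. Choose a maximal set of peaks with pairwise distances greater than $4kH$, and call them *centers*.

Every agent $m$ has a center $o(m)$ with
$$\phi_{o(m)}\ge\phi_m/2,\qquad \mathrm{dist}(m,o(m))\le4kH(1+\log_2M).\tag{2}$$
Indeed, from a vertex that is not a peak we can move at most $4kH$ hops and more than double $\phi$. Values of $\phi$ differ by a factor of at most $M$, so we reach a peak within $\log_2M$ moves. That peak lies within $4kH$ of a center, whose value is at least half as large.

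**Algorithm 3** (Network). Run epochs at scales $k=H,2H,4H,\dots$. The epoch at scale $k$ lasts $c_1\iota^5k$ episodes, for a large absolute constant $c_1$.

1. Each center $o$ runs a campaign with territory $\mathcal B_o(kH)$. Its hub is a ball $\mathcal B_{m'}(k)$ attaining $\nu_o(k)$, and its leader is $m'$.
2. At the end of the epoch, agent $m$ receives the output table of $o(m)$.
3. Whenever an agent has no assigned policy, it plays greedily with respect to the last table it received in step 2, initially zero.

The hub and territory of $o$ lie in $\mathcal B_o(2kH)$. These balls are disjoint, so no agent works for two campaigns at once.

### B. Convergence proof

We use two quantities defined along the optimal policy.

**Definition 3** (Table error). For a safe table $q$, let
$$J_q(s)=\min\{H,\ c_q(z^*)+P_{z^*}J_q\},\qquad e(q)=\rho(V^*-v_q)+\rho J_q.$$
Then $\rho(V^*-V^{\pi_q})\le e(q)$ and $e(0)\le H$.

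**Definition 4** (Coverage deficit). Given the planner's final counts, and with $L/0=\infty$, let
$$\Upsilon(s)=\min\{1,\ L/R(z^*)+P_{z^*}\Upsilon\}.$$

Lemmas 1–3 are standard.

**Lemma 1** (Multiplicative concentration). Let $U_i\in[0,a]$ be adapted, with conditional means $\bar U_i$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy
$$\textstyle\sum U_i\le2\sum\bar U_i+a\iota,\qquad \sum\bar U_i\le2\sum U_i+2a\iota.$$

*Proof.* Take $a=1$. By convexity, the exponentials of $\sum(U_i-(e-1)\bar U_i)$ and $\sum((1-1/e)\bar U_i-U_i)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 2** (Sample accuracy).

(a) For fixed $v$, an i.i.d. sample from $P_z$ is inaccurate with probability at most $4e^{-L/2}$.

(b) Two accurate samples of equal size agree.

(c) If $Y$ is accurate and $X,Y$ agree, then
$$P_zv+w\le\hat P_Xv+48\hat w_X(v)\le P_zv+223w.\tag{3}$$

*Proof.* Bernstein's inequality gives $|\hat P_Xv-P_zv|\le w$ except with probability $2e^{-L/2}$. By [16, Theorem 10], for i.i.d. variables in $[0,F]$ we have $|\hat\sigma-\sigma|\le F\sqrt{2\ln(1/\delta)/(n-1)}$ except with probability $2\delta$. Taking $\delta=e^{-L/2}$ gives $|\hat w_X-w|\le\sqrt2FL/n\le w/2$, which proves (a). Part (b) follows from the definitions. In (c), the hypotheses give $|\hat P_Xv-P_zv|\le7w$ and $w/6\le\hat w_X\le9w/2$. ∎

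**Lemma 3** (Total variance). Let $U_h\in[0,a]$ be adapted, and let $\tau$ be a bounded stopping time. Suppose $U_h\le\mathbb E_hU_{h+1}+d_h$ with $d_h\ge0$ whenever $h<\tau$. Then
$$\mathbb E\sum_{h<\tau}\mathrm{Var}_h(U_{h+1})\le\mathbb EU_\tau^2+2a\,\mathbb E\sum_{h<\tau}d_h.$$

*Proof.* We have $U_h^2-(\mathbb E_hU_{h+1})^2\le2ad_h$. Hence $\mathrm{Var}_h(U_{h+1})\le\mathbb E_hU_{h+1}^2-U_h^2+2ad_h$, and the sum telescopes. ∎

The next two lemmas concern Algorithm 1 with a true sampler. The functions $W^j$ depend on the training samples, so Lemma 2(a) does not apply to them directly. The check samples resolve this.

**Lemma 4** (Valid estimates and few resets). With high probability, there are fewer than $Z$ resets, and (3) holds for every estimate used in Algorithm 1.

*Proof.* A pair opens at most $2N$ buffers. For its $f$-th buffer, draw in advance two i.i.d. sequences $X_{z,f}$ and $Y_{z,f}$ from which the lists are filled. These sequences are independent of one another and of the draws that move the simulation.

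Fix $(z,f)$, and consider a modified run in which all tests of this buffer's samples are declared passed. This run does not depend on $Y_{z,f}$. The sample size and the at most $2N$ functions tested are therefore independent of $Y_{z,f}$. The true run tests the same functions up to and including the first failure, after which it discards the sample. By Lemma 2(a), every check sample is accurate in every test, except with probability $16N^2Ze^{-L/2}\le e^{-\iota}$. Call this event $\mathcal E$. On $\mathcal E$, every estimate used satisfies (3), and each reset discards a training sample that is inaccurate for $W^0$ or $W^1$.

Suppose that the number of resets reaches $Z$, and stop after the backward pass in which it does. There have then been fewer than $2Z$ resets. Define the *transcript* as the set of blockings, unblockings, promotions and resets so far, each labeled by its pair and round.

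A pair's count at least doubles in each batch in which it is blocked, so
$$\text{each pair is blocked in at most }\iota\text{ batches.}\tag{4}$$
A pair also has at most $\iota$ promotions between resets. The transcript thus has at most $2\iota Z+3\iota Z+2Z\le7\iota Z$ entries. The number of possible transcripts is at most $(4NZ+1)^{7\iota Z}\le e^{7\iota^2Z}$.

Fix one transcript. It specifies the blocked pairs and the index and size of every training sample in every round. Define $W^0,W^1$ from these specifications by the formulas in step 2, whether or not the run follows the transcript. Their values at step $h+1$ depend only on training sequences at steps $h+1,\dots,H$.

Reveal the training sequences from step $H$ down to step 1. Distinct resets concern distinct sequences. Given the later steps, the samples discarded at step $h$ are therefore inaccurate independently, each with probability at most $8e^{-L/2}$. The probability that all discarded samples are inaccurate is at most $(8e^{-10\iota^2})^Z$. A union bound over transcripts gives
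$$\Pr(\mathcal E\text{ and at least $Z$ resets})\le(8e^{-3\iota^2})^Z\le e^{-\iota}.\qquad∎$$

**Lemma 5** (Low regret and coverage). With high probability,
$$\frac1N\sum_{i=1}^N\rho(V^*-V^{\pi_i})+16H\rho\Upsilon\le e(q)+O(HL^2Z/N).$$

*Proof.* Work on the event of Lemma 4. Let $\mathrm{pay}_i$ be the expected total payment of $\pi_i$. Safety gives $r(z)\ge v_q(s)-P_zv_q-c_q(z)$. Sum this until the switch to mode 0, if there is one. At the switch $v_q\le H$, and later rewards are nonnegative. Since $\pi_q$ has cost zero,
$$\rho(v_q-V^{\pi_i})\le\mathrm{pay}_i.\tag{5}$$
We now bound $W_i^1$, the function $W^1$ of round $i$, from both sides.

*Upper bound.* Take expectations over the simulated episode of round $i$, given the past. Let $U_h=W^j(s_h)$, where $j$ is the mode on arrival at $s_h$. For $h<\tau$, let $w_h$ be the width $w$ of the estimate used at $z_h$. Put
$$\beta=\mathbb E\sum_{h<\tau}w_h,\qquad \hat u_i=\sum_{z\text{ requested in round }i}\frac1{\max\{1,n(z)\}},\qquad u_i=\mathbb E\hat u_i,$$
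where the sizes are taken before any promotion in this round.

For $h<\tau$, inequality (3) shows that $U_h$ plus the payment at step $h$ is at most $\mathbb E_hU_{h+1}+223w_h$. At $h=\tau$, this sum equals $F$ if an unblocked pair is played, and zero otherwise. The first case has probability at most $u_i$. Therefore
$$\rho W_i^1+\mathrm{pay}_i\le223\beta+Fu_i,\qquad \mathbb EU_\tau^2\le F^2u_i.$$
Lemma 3 and Cauchy–Schwarz give
$$\beta\le\sqrt{Lu_i(F^2u_i+446F\beta)}+3FLu_i,$$
so $\beta\lesssim FLu_i$.

The first $L$ requests of all pairs contribute at most $ZL$ to $\sum_i\hat u_i$. Each buffer contributes at most 2, and Lemma 4 leaves at most $2Z\iota$ buffers. Since $\hat u_i\le H$, Lemma 1 gives $\sum_iu_i\lesssim ZL$. Hence
$$\sum_i(\rho W_i^1+\mathrm{pay}_i)\lesssim HL^2Z.\tag{6}$$

*Lower bound.* Define
$$\Xi_i(s)=\mathbf 1\{z^*\text{ is blocked in round }i\}\,\Upsilon(s)+P_{z^*}\Xi_i.$$
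We show by backward induction that
$$W_i^j\ge F(\Upsilon-\Xi_i)-jJ_q,\qquad j\in\{0,1\}.\tag{7}$$
The size $n(z^*)$ never exceeds the final count $R(z^*)$. If $z^*$ is unblocked, (3) therefore gives $Q^j(z^*)\ge\min\{F,P_{z^*}W_i^j+FL/R(z^*)\}$. This also holds when $n(z^*)=0$. By the induction hypothesis,
$$Q^j(z^*)\ge F(\Upsilon-\Xi_i)(s)-jP_{z^*}J_q.$$
If $z^*$ is blocked, the last inequality holds because its right side is nonpositive. It gives (7) for $j=0$. The two choices in the definition of $W^1$ match the two terms in $J_q$, which gives (7) for $j=1$.

Since $\Upsilon(s)\ge P_{z^*}\Upsilon$, the expected sum of $\Upsilon$ along an optimal trajectory is at most $H\rho\Upsilon$. By (4), each pair is blocked in at most $\iota b$ rounds. Thus
$$\sum_i\rho\Xi_i\le\iota bH\rho\Upsilon=\tfrac N2\rho\Upsilon.$$
Averaging (7) gives $N^{-1}\sum_i\rho W_i^1\ge16H\rho\Upsilon-\rho J_q$. Combine this with (5) and (6). ∎

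The error in Lemma 5 decays as $1/N$ rather than $1/\sqrt N$. This is why a small hub can direct a much larger territory.

**Lemma 6** (Supply of samples). A phase can be coupled with a planner that has a true sampler so that, with high probability, no sample is missing and the two planners coincide.

*Proof.* For each pair, draw an infinite i.i.d. sequence from $P_z$. Use its entries for the hub's successive visits to $z$ in step 2, in storage order. An ideal planner reads these sequences whether or not their entries have been collected. It has a true sampler, and it coincides with the leader's planner until a sample is missing.

Apply Lemma 1, for each pair, to the ideal planner's requests and separately to the real visits. Suppose that no sample is missing before a given batch. Let $\omega(z)$ be the sum, over earlier rounds $i$, of the probability that $\pi_i$ plays $z$. A simulation is a prefix of an episode, so $R^\circ(z)\le2\omega(z)+\iota$. The conditional probabilities of hub visits sum to at least $24\omega(z)$. The number of transitions collected is therefore at least
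$$12\omega(z)-\iota\ge6R^\circ(z)-7\iota.$$
Throughout the batch, $R(z)\le\max\{L,2R^\circ(z)\}$. The total number read is $3(R(z)-L)_+\le(6R^\circ(z)-3L)_+$, so none is missing. Induction over the batches completes step 2.

For step 3, let $\omega$ include all $N$ rounds. If $R(z)>L$, the territory collects at least $4\kappa\omega(z)-\iota\ge2\kappa(R(z)-\iota)-\iota\ge\kappa R(z)$ transitions from $z$. ∎

**Lemma 7** (Contraction). If a phase starts with a safe table $q$, then with high probability $q^+$ is safe and
$$e(q^+)\le e(q)/4+O(H/\kappa).$$

*Proof.* Condition on the planner's output, and draw the transitions of step 3 from i.i.d. sequences as above. The sizes $\kappa R(z)$ are now fixed. Compute $q^+$ from the corresponding prefixes, which are available by Lemma 6, and write $v=v_{q^+}$. The values of $v$ at step $h+1$ are independent of the samples at step $h$. By Lemma 2(a), all these samples are accurate for $v$ with high probability. Then $q^+$ is safe, and whenever $R(z)>L$,
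$$0\le d(z):=r(z)+P_zv-q^+(z)\le4\sigma_z(v)\sqrt{\frac{L}{\kappa R(z)}}+\frac{12FL}{\kappa R(z)}.$$

Follow $\pi^*$, and let $\tau$ be the first step with $\Upsilon(s_\tau)=1$, or $H+1$ if there is none. Before $\tau$ we have $R(z_h)>L$, and
$$\upsilon:=\rho\Upsilon=\mathbb E\Big[\sum_{h<\tau}\frac L{R(z_h)}+\mathbf 1\{\tau\le H\}\Big]\le1.$$
Let $\beta=\mathbb E\sum_{h<\tau}d(z_h)$. Since $P_{z_h}v-v(s_h)\le d(z_h)$, Lemma 3 applies to $U_h=H-v(s_h)$. With Cauchy–Schwarz, it gives
$$\beta\le4\sqrt{(H^2+2H\beta)\upsilon/\kappa}+12F\upsilon/\kappa\le H\upsilon+\beta/2+O(H/\kappa).$$

Put $g=V^*-v\in[0,H]$. The Bellman equation gives $c_{q^+}(z^*)=d(z^*)-g(s)+P_{z^*}g$. Unrolling $J_{q^+}$ up to $\tau$ yields
$$e(q^+)\le\beta+\mathbb Eg(s_\tau)+H\Pr(\tau\le H)\le\beta+2H\upsilon\le4H\upsilon+O(H/\kappa).$$
Finally, Lemma 5 with $N=\kappa L^2Z$ gives $16H\upsilon\le e(q)+O(H/\kappa)$. ∎

**Theorem 1** (Regret on every graph). Under Assumption 1, for every $G,S,A,H,K$, with probability at least $1-p$, Algorithm 3 satisfies
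$$\mathrm{Regret}_m(K)\lesssim\iota^5\,\Psi_m(K)\qquad\text{for all agents }m.$$

*Proof.* We may complete the last epoch, since regret terms are nonnegative. There are at most $\iota^2M$ phases. For large $c_0$, Lemmas 5–7 hold in all of them with probability at least $1-p/2$.

By Lemma 7 and induction, phase $\kappa$ starts with $e(q)\lesssim H/\kappa$. By Lemma 5, its policies have average regret $O(H/\kappa)$. The campaign of center $o$ ends with error $O(H\min\{1,1/\phi_o\})$. From (1),
$$H\min\{1,1/\phi_m\}\le\varepsilon_m(k),\qquad H^2\le k\varepsilon_m(k)\qquad(k\ge H).\tag{8}$$
We bound the sum of the conditional means of the regret terms of agent $m$.

*Unassigned episodes.* By (2) and (8), the table received at scale $k$ has error $O(\varepsilon_m(k))$. Playing it during the next epoch costs $O(\iota^5k\varepsilon_m(k))$.

*Assigned episodes.* Suppose that $m$ is assigned policies by center $o$ at scale $k$. Then $\phi_o\ge1$, and $\phi_o\ge\phi_m/2$ because $o$ is a peak. A hub agent plays equally often after every batch, and at most $24N/\nu+B$ times in a phase. The cost of hub and territory work is thus at most a constant times
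$$\sum_\kappa\frac H\kappa\Big(\frac{\kappa L^2Z}{\nu}+B+\frac{\kappa^2L^2Z}{\mu}+1\Big)\lesssim\iota^5\frac{Hk}{\phi_o}+\iota H^2\lesssim\iota^5k\varepsilon_m(k).$$
Here we used $Z/\nu\le k/\phi_o$, $Z/\mu\le k/\phi_o^2$, $\kappa\le\phi_o$ and (8).

If episode $K$ lies in the first epoch, then $HK\lesssim\iota^5H\min\{K,H\}\le\iota^5\Psi_m(K)$, and the claim is immediate. Otherwise every scale used is at most $K$. Since $\varepsilon_m$ is nonincreasing, the sum of $k\varepsilon_m(k)$ over these scales is at most $2\Psi_m(K)$. Lemma 1 converts the conditional means to realized regret for all agents, with failure probability at most $p/2$. It adds $H\iota\le\iota\Psi_m(K)$. ∎

**Corollary 1** (The protocol of [1]). Suppose that agents may only forward observed transitions, for at most $\gamma\le H$ hops. Then, with probability at least $1-p$, they can achieve
$$\mathrm{Regret}_G(K)=\tilde O\Big(\sqrt{\bar\chi(G_\gamma)MH^2SAT}+MH^2\Big).$$
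If they share a random seed, this also holds when each agent has its own fixed initial distribution. In particular, it holds for any fixed joint initial state.

*Proof.* Partition $G_\gamma$ into $\bar\chi(G_\gamma)$ cliques. In every epoch, let each clique $\mathcal C$ run a campaign with hub and territory $\mathcal C$. Transitions reach all members within one episode. The leader's computation is a deterministic function of them, so every member performs it locally. The proof of Theorem 1 applies with $\mu=\nu=|\mathcal C|$. Since $\min\{H,x\}\le\sqrt{Hx}$, each member has regret $\tilde O(H^2+\sqrt{H^3SAK/|\mathcal C|})$. Sum over members and apply Cauchy–Schwarz.

For unequal initial distributions, let $\rho$ be their average over $\mathcal C$. To draw from $\rho$, use the seed to select a uniform member, and take its next recorded initial state. By Lemma 1, it suffices for each member to record $2\lceil N/\nu\rceil+\iota$ states per phase. In each episode, all members draw their policies from the same distribution. Their summed visit probabilities and summed conditional regrets are therefore the same as under $\rho$, and the proof applies to these sums. ∎

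**Remark 1** (Message contents). Every message in Algorithm 3 is a deterministic function of transitions that could have reached its sender. Theorem 1 therefore also holds if agents only forward transitions, with no limit on message life.

## IV. Lower Bound and Examples

**Theorem 2** (Matching lower bound). Let $S\ge4$, $A\ge2$ and $H\ge6\log_2S$. For every $M$ and $K$, there is a distribution over MDPs with a fixed initial state such that, for every graph on $M$ agents, every algorithm and every agent $m$,
$$\mathbb E\,\mathrm{Regret}_m(K)\gtrsim\frac{\Psi_m(K)}{\ln^5(2SMK)}.$$

*Proof.* We use one construction for each term of (1). Part (a) localizes the construction of [17]. Part (b) is the usual combination lock, as in [7], [8]. Part (c) gives the second radius.

Number the steps globally. Say that $(m',t')$ *precedes* $(m,t)$ if $t'<t$ and $\mathrm{dist}(m',m)\le t-t'$. This relation is transitive. An action depends only on the algorithm's randomness and on outcomes that precede it.

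Put $H'=\lfloor H/2\rfloor$. All instances have absorbing states *good* and *dead*. The only rewards are 1 per step in the good state after step $H'$.

Let $g=\lfloor\log_2(S-2)\rfloor-1$. A *selector* is a deterministic binary tree of depth $g$, followed by one action at a leaf. At inner vertices, surplus actions duplicate the second action. In $g+1\le H'/3$ steps, an agent chooses one of $A_0=2^gA\ge SA/6$ outcomes. The tree uses at most $S-3$ states.

Fix $m$ and $k\le K$, and write $\mu=\mu_m(k)$ and $\nu=\nu_m(k)$.

**(a) Estimation.** The agent starts in a waiting state. It leaves for a selector at a step of its choice among the first $H'-g-1$, and is forced to leave at the last of these. An *arm* consists of a departure step and an outcome. There are $A_1\gtrsim SAH$ arms, and $A_1\ge4$. A uniformly random arm $\theta$ leads to the good state with probability $\frac12+\delta$, and every other arm does so with probability $\frac12$. Otherwise the agent moves to the dead state.

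Let $\mathbb E_0$ refer to the instance with no special arm. Consider the history at the points that precede the end of episode $k$ of agent $m$. This set is closed under precedence and contains at most $k\mu$ pulls. Let $N_\theta$ count its pulls of $\theta$. For $\delta\le1/4$, the chain rule bounds the divergence of the null history from the history under $\theta$ by $4\delta^2\mathbb E_0N_\theta$.

By the inequalities of Pinsker and Jensen, the expected fraction of its first $k$ episodes in which $m$ pulls $\theta$ is at most
$$1/A_1+\delta\sqrt{2k\mu/A_1}.$$
Let $\delta$ be the largest power of two not exceeding $\frac14\min\{1,\sqrt{A_1/(k\mu)}\}$. The fraction is then below $2/3$, so the regret is at least
$$k\delta H/6\gtrsim\min\Big\{Hk,\ \sqrt{H^3SAk/\mu}\Big\}.\tag{9}$$

**(b) Adaptivity.** Each of the first $H'$ steps has an independent, uniformly random secret action. Any other action leads to the dead state. Playing all the secrets leads to the good state.

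Let $\zeta_t$ be the largest number of these steps survived by any agent in the first $t$ episodes. The secrets after step $\zeta_t+1$ are untested. In the next episode, each remains uniform until its step is played. A given agent therefore passes the first $j$ of them with probability at most $2^{-j}$, and
$$\mathbb E(\zeta_{t+1}-\zeta_t)\le1+\sum_{j\ge1}\min\{1,M2^{-j}\}\le\log_2(8M).$$
By Markov's inequality, $m$ fails with probability at least $1/2$ in every episode $t\le H'/(2\log_2(8M))$. It also does so in episode 1. Its regret is at least a constant times
$$\min\{Hk,H^2\}/\ln(2M).\tag{10}$$

**(c) Repeated search.** Place $I=\lfloor H'/(g+1)\rfloor\ge H/(6\log_2S)$ selectors in series, reusing the same states. Selector $i$ has an independent uniform secret outcome $\theta_i$. This outcome leads to the next selector, or to the good state if $i=I$. All other outcomes lead to the dead state.

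Fix the algorithm's randomness. A *site* consists of an agent and an episode. The outcome chosen in selector $i$ is a *guess*, made at the selector's last step. Call a correct guess of $\theta_i$ *original* if no correct guess of $\theta_i$ precedes it.

Compare the true instance with the one in which selector $i$ rejects every outcome. By induction on time, their histories coincide at all points preceding an original guess of $\theta_i$. Hence an original guess at a given site requires $\theta_i$ to equal the guess made there in the modified instance. That guess is a function of $\theta_1,\dots,\theta_{i-1}$. For any fixed sequence of $I$ sites, it follows that
$$\Pr(\text{site $i$ makes an original guess of $\theta_i$ for every }i)\le A_0^{-I}.\tag{11}$$

Suppose that $m$ succeeds in an episode $t'\le t$, and put $(m_{I+1},k_{I+1})=(m,t')$. Every correct guess is original or is preceded by an original one. An agent that guesses $\theta_{i+1}$ has guessed $\theta_i$ correctly in the same episode. Working backward, we find sites $(m_i,k_i)$ with original guesses of $\theta_i$ such that
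$$k_i\le k_{i+1},\qquad \mathrm{dist}(m_i,m_{i+1})\le H(k_{i+1}-k_i).$$

We count these chains. Assume first that $\nu\le A_0/128$, and set
$$\Lambda=\log_2(4MK)\ge2,\qquad t=\frac I\Lambda\min\Big\{\frac kH,\ \frac{A_0}{128\nu}\Big\}\le k.$$
All agents in a chain lie in $\mathcal B_m(kH)$. Call link $i$ *long* if $k_{i+1}-k_i>\Lambda t/I$. At most $I/\Lambda\le I/2$ links are long.

Given site $i+1$, a long link leaves at most $MK$ choices for site $i$. A short link spans at most $k$ hops, so it leaves at most $(1+\Lambda t/I)\nu\le A_0/64$ choices. There are at most $2^I$ possible sets of long links. By (11), the success probability in episode $t'$ is at most
$$2^I(MK)^{I/\Lambda}\,64^{-I/2}\le2^{-I}.$$
If $t\ge1$, the regret is therefore at least
$$Ht/8\gtrsim\frac{\min\{Hk,\ H^2SA/\nu\}}{\Lambda\log_2S}.\tag{12}$$
If $t<1$ or $\nu>A_0/128$, the right side of (12) is $O(\min\{Hk,H^2\})$, and we use (10) instead.

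**Combining the constructions.** Choose $k\le K$ to maximize $k\varepsilon_m(k)$. Then $\Psi_m(K)\le(1+\ln K)\,k\varepsilon_m(k)$. By (9), (10) and (12), one construction forces regret at least a constant times $k\varepsilon_m(k)/\ln^3(2SMK)$. Only $O(\ln(2MK))$ distributions can occur: one for each possible $\delta$ in (a), and one each for (b) and (c). This family does not depend on $G$ or $m$. Expected regret is nonnegative in every episode, so the uniform mixture of the family proves the theorem. ∎

Taking $p=1/K$ in Theorem 1 for $K\ge2$ gives the matching bound in expectation. Under the conditions of Theorem 2, the minimax regret is thus $\tilde\Theta(\Psi_m(K))$ for agent $m$ and $\tilde\Theta(\sum_m\Psi_m(K))$ for the group.

**Remark 2** (Standard networks). Evaluating (1) gives the following per-agent rates, up to logarithms and capped at $HK$.

| Graph | Minimax regret per agent |
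|---|---|
| Diameter at most $H$ | $\sqrt{H^3SAK/M}+H^2$ |
| Cubic grid of fixed dimension $d$ | $\sqrt{H^3SAK/M}+H^2+H(HSA)^{1/(d+1)}$ |
| Path | $\sqrt{H^3SAK/M}+H^2+\sqrt{H^3SA}$ |

Every connected graph has $\mu_m(k),\nu_m(k)\ge\min\{M,k\}$. The path is therefore the worst connected graph, up to logarithms.

**Remark 3** (Both radii matter). On a long path with large $SA$, replacing $\nu_m$ by $\mu_m$ in (1) can understate the regret by a factor of about $\sqrt H$. The opposite replacement can overstate it by the same factor. Take $H$ cliques, each of size $SA\ge H^3$, and join each to a common vertex by a path of length $H^2$. Let $K=\lfloor H^2/2\rfloor$. For $3H\le k\le K$ we have $\mu_m(k)\ge HSA$ and $SA\le\nu_m(k)\le3SA$. Hence $\Psi_m(K)=\tilde\Theta(H^2)$, whereas using $\nu_m$ in both places gives order $H^{5/2}$. In this example, optimal regret uses samples from agents too distant to join $H$ rounds of communication.

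**Remark 4** (Initial states). Theorem 1 is false if an adversary chooses the initial states. The adversary can present $S-2$ independent locks from part (b) to all agents, one lock after another. This forces per-agent regret $\tilde\Omega(\min\{HK,SH^2\})$ even on the complete graph. We do not determine the minimax regret in that setting.

## V. Conclusion

We determined, up to logarithms, the minimax individual and group regret of decentralized learning in tabular episodic MDPs, on every graph and for every number of episodes. Each agent pays for about $H$ rounds of adaptivity, for repeated search by the best compact group within reach, and for estimation from all the samples that can reach it. One algorithm meets these three limits for all agents together. It stores samples, knows the graph and uses messages of unrestricted size. It remains open whether the same rates are possible with model-free memory or bounded bandwidth.
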